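# Counting Spanning Trees and Determinantal Bases under Arbitrarily Many Knapsack Constraints, with Polylogarithmic Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that a sample from a determinantal distribution on $\{0,1\}^n$ satisfies $m$ masked knapsack constraints, where $m$ is part of the input. This class includes weighted spanning trees and, as marginals, product distributions and symmetric $L$-ensembles. Multiplicative approximation is NP-hard already for $m=2$, so some relaxation is needed.

Let $B$ be the largest Euclidean norm of the weight vector of one item. We give an FPRAS for this probability averaged over independent Gaussian perturbations of the capacities, provided their standard deviation is at least $CB\log n$. For fixed capacities, we give a randomized polynomial-time algorithm with slack. Up to a factor $1+\varepsilon$, its output lies between the true probability and the probability with all capacities raised by $B$ times a polylogarithmic factor. Unless $\mathsf{NP}=\mathsf{RP}$, this slack is optimal up to that factor.

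Both algorithms rest on a new variance inequality. It shows that a linear image of a determinantal distribution, in any dimension, becomes log-concave after Gaussian smoothing at $O(\log n)$ times the largest column norm.

## 1 Introduction

A multidimensional MaskedKnapsack instance has weights $a_{i,j}\ge0$, capacities $b_i\ge0$ and masks $u_{i,j}\in\{0,1\}$, for $i\in[m]$ and $j\in[n]$. The *excess* of $x\in\{0,1\}^n$ in constraint $i$ is
$$q_i(x):=\sum_{j=1}^n a_{i,j}(x_j\oplus u_{i,j})-b_i,$$
and $x$ is a solution if $q(x)\le 0$ coordinatewise. Every satisfiable linear inequality on $\{0,1\}^n$ can be written in this form.

The problem of counting solutions was introduced by Anonymous (n.d.) as a route to the statistical similarity of product distributions. That paper closes by asking for more general distributions. There are three obstacles to a general counting algorithm.

First, the masks make the problem hard. Take two constraints with equal weights $a_j$, masks $0^n$ and $1^n$, and capacities $b$ and $\sum_j a_j-b$. Their common solutions are the sets of weight exactly $b$, so any multiplicative approximation decides Subset Sum. In particular, the FPTAS for constant $m$ claimed in Theorem 4 of that paper cannot exist unless $\mathsf P=\mathsf{NP}$. (Statistical similarity does have an FPTAS, by a different argument of Bhattacharyya et al. (2025).)

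Second, dynamic programming and branching programs take time exponential in $m$.

Third, many distributions of interest have strongly dependent coordinates. A random spanning tree obeys exponentially many hard constraints and can have long-range correlations. Bounding its degrees adds one overlapping knapsack constraint per vertex. This leads to our question:

*Can one count under arbitrarily many slightly relaxed knapsack constraints, while enforcing a global structure such as being a spanning tree exactly?*

### 1.1 Our Results

We identify $x\in\{0,1\}^n$ with a subset of $[n]$ and assume $n\ge2$. A distribution $P$ on $d$-element sets is *determinantal* if
$$P(x)\propto\det(U_x)^2\prod_{j\in x}\lambda_j .$$
Here $U$ is a real $n\times d$ matrix of rank $d\ge1$, $U_x$ consists of the rows indexed by $x$, and $\lambda_j>0$. Let $G$ be an independent standard Gaussian vector in $\mathbb R^m$, and put
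$$B:=\max_j\Big(\sum_i a_{i,j}^2\Big)^{1/2},\qquad Z(\Delta):=\Pr_{x\sim P}[q(x)\le\Delta\mathbf 1],\qquad \widetilde Z_s:=\Pr_{x\sim P,\,G}[q(x)\le sG].$$
We assume $B>0$. The input consists of $U$, $\lambda$ and the constraints. It is rational and has length $N$.

**Theorem 1.** *There is an absolute constant $C$ such that the following tasks can be performed for every $\varepsilon\in(0,1)$, with success probability at least $3/4$. Put $\Delta:=CB\log n\sqrt{\log(2N/\varepsilon)}$.*

*(a) Given also a rational $s\ge CB\log n$, approximate $\widetilde Z_s$ within a factor $1+\varepsilon$, in time $\mathrm{poly}(N,1/\varepsilon)$.*

*(b) Output $v$ with $Z(0)/(1+\varepsilon)\le v\le(1+\varepsilon)Z(\Delta)$, in time $\mathrm{poly}(N,1/\varepsilon)$.*

*(c) Given $\rho\ge1$ with $Z(\Delta)\le\rho Z(0)$, approximate $Z(0)$ within a factor $1+\varepsilon$, in time $\mathrm{poly}(N,\rho,1/\varepsilon)$.*

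For example, prescribe an interval for the degree of each vertex of an arbitrary graph with $n$ edges. Then $B=2$. Part (b) counts the spanning trees with these degrees, up to an additive slack $O(\log^{3/2}(n/\varepsilon))$ in each degree.

A slack below $1$ in this example would decide Hamiltonian Path, so only the polylogarithmic factor in $\Delta$ can be improved. For weights in $\{0,1\}$ we have $B\le\sqrt m$, and slack $\Omega(\sqrt m)$ is necessary in general. Indeed, for $O(n)$ sets on $n$ points it is NP-hard to distinguish discrepancy $0$ from discrepancy $\Omega(\sqrt n)$ (Charikar et al., 2011).

We prove Theorem 1 through two reductions. Throughout, $c>0$ is the absolute constant of Theorem 4 and $\Phi$ is the standard normal distribution function. The first reduction replaces hard capacities by a convex program over noisy ones.

**Proposition 2.** *Suppose $P$ is determinantal, $B\le c/\log n$, $R\ge1$ and $0<\delta\le1/2$. Put $\kappa:=\sqrt{2\log(m/\delta)}$ and*
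$$H(x):=\prod_i\Phi(\kappa-q_i(x)),\qquad \Psi(\theta):=\log\mathbf E_P\big[He^{-\langle\theta,q\rangle}\big],\qquad \Psi^*:=\min_{\theta\in[0,R]^m}\Psi(\theta).$$
*Then $e^{\Psi^*}\ge(1-\delta)Z(0)$. If $\Psi^*\ge-R$, then $\Psi^*\le\log Z(2\kappa+2)+2\delta R+4\sqrt\delta$.*

The second reduction supplies the sampler. The *exchange walk* for a distribution $\pi$ on $d$-sets deletes a uniformly random element, leaving a set $I$. It then adds $j\notin I$ with probability proportional to $\pi(I+j)$. For vectors $v_1,\dots,v_n\in\mathbb R^m$, write $Y=Y(x):=\sum_jx_jv_j$.

**Proposition 3.** *Let $P$ be determinantal, and let $|v_j|\le c/\log n$ for all $j$.*

*(a) For $x\sim P$, the vector $Y+G$ has a log-concave density.*

*(b) Let $\omega:\mathbb R^m\to[0,1]$ be log-concave and not almost everywhere zero. The exchange walk for $\pi(x)\propto P(x)\,\mathbf E_G\,\omega(Y(x)+G)$ has spectral gap at least $1/(2d^2)$.*

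Taking $\omega(y)=e^{-|y|^2/2}$ gives this gap for $\pi(x)\propto P(x)e^{-x^\top Jx}$, whenever $J\succeq0$ and $\max_jJ_{jj}\le c^2/(4\log^2n)$. These are real Slater–Jastrow distributions, which are sampled in variational quantum Monte Carlo (Becca & Sorella, 2017). No locality is assumed of $U$ or $J$, and the operator norm of $J$ may be of order $n/\log^2n$.

Both propositions follow from our main technical result.

**Theorem 4.** *There is an absolute constant $c\in(0,1/2)$ with the following property. Let $P$ be determinantal, let $|v_j|\le c/\log n$ for all $j$, and let $\mu(x)\propto P(x)e^{-|Y|^2/2}$ have marginals $p_j=\mu(x_j=1)$. Then for all $w\in\mathbb R^n$ and $z\in\mathbb R^m$,*
$$\operatorname{Var}_\mu\big(\langle w,x\rangle+\langle z,Y\rangle\big)\le\frac32\sum_jp_jw_j^2+\Big(1-\frac1{4n}\Big)|z|^2. \tag{1}$$

### 1.2 Related Work

For the uniform distribution and a constant number of unmasked constraints, approximation schemes are due to Dyer (2003), Morris & Sinclair (2004) and Gopalan et al. (2010). Harsha et al. (2009) treat many regular constraints, with additive error and in quasi-polynomial time.

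For determinantal distributions, the closest work is that of Celis et al. (2017). They count exactly under a constant number of linear constraints with unary weights. Alimohammadi et al. (2021) handle strongly Rayleigh distributions under partition constraints with a constant number of parts.

Anari et al. (2019) give an FPRAS for the bases of one matroid, and OpenAI (2026) gives one for the common bases of two matroids. The latter covers side constraints that themselves form a matroid, which general overlapping constraints do not. Finding a single tree or basis with small violations is well studied (Singh & Lau, 2007; Bansal & Nagarajan, 2016).

When $P$ is a product distribution, $\mu$ is an Ising model. The results of Eldan et al. (2022) and Koehler et al. (2022) restrict its negative spectrum. Guo et al. (2026) use an Ising model for vector balancing and give a further spectral criterion for rapid mixing.

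We borrow several ideas. The passage from covariance bounds to a spectral gap is the local-to-global method (Alev & Lau, 2020; Anari et al., 2020; Chen & Eldan, 2022). Our exchange identity is a weighted form of the averaging of oblique projections (Maurer, 1976; Lyons, 2003). Our energy estimate is modeled on the continuous method of Helffer & Sjöstrand (1994), and we express derivatives of tilted expectations through the classical Appell polynomials.

### 1.3 Paper Organization

Section 2 collects standard facts. Sections 3, 4 and 5 prove Proposition 2, Proposition 3 and Theorem 4, respectively. Section 6 assembles Theorem 1, and Section 7 lists open problems. Appendix A gives pseudocode.

## 2 Preliminaries

Logarithms are natural. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix or tensor.

### 2.1 Determinantal Distributions

If $U$ is the reduced incidence matrix of a connected graph, then $P$ is a weighted spanning tree distribution. A direct sum of $2\times1$ blocks encodes a product distribution. Stacking a matrix $M$ on an identity matrix gives the $L$-ensemble with kernel $MM^\top$ as a marginal.

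By scaling rows and changing basis, every determinantal distribution can be written as $P(x)=\det(U_x)^2$ with $U^\top U=I$. Hence the class is compact. It is closed under *tilting*, which is multiplication by $e^{\langle h,x\rangle}$ followed by normalization. Taking limits of tilts shows that it is closed under conditioning on any event $\{I\subseteq x\}$ of positive probability.

### 2.2 Log-Concavity

We use two classical theorems.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- Let $e^{-\Theta}\omega$ be a probability density, with $\Theta$ smooth and uniformly convex and $\omega$ log-concave. Then $\operatorname{Var}\varphi\le\mathbf E\langle\nabla\varphi,(\nabla^2\Theta)^{-1}\nabla\varphi\rangle$ for smooth bounded Lipschitz $\varphi$ (Brascamp & Lieb, 1976). Nonsmooth $\omega$ is covered by the usual approximation.

### 2.3 Revealing a Random Set

Draw a random $d$-set $x$ and reveal its elements in uniformly random order. Suppose $k$ elements remain hidden, and let $p_j$ and $\operatorname{Cov}$ refer to the current conditional law. An unrevealed $j$ comes next with probability $p_j/k$. The conditional mean of a vector-valued function $S$ then changes by $\operatorname{Cov}(x_j,S)/p_j$. So the mean square change is $\mathcal E(S)/k$, where
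$$\mathcal E(S):=\sum_{j:\,p_j>0}\frac{|\operatorname{Cov}(x_j,S)|^2}{p_j}. \tag{2}$$

## 3 Reduction from Hard Capacities to Noisy Capacities

We prove Proposition 2, using Proposition 3(a).

*Proof of Proposition 2.* If $q(x)\le0$, then $H(x)\ge1-me^{-\kappa^2/2}=1-\delta$ and $e^{-\langle\theta,q(x)\rangle}\ge1$. This gives the first assertion.

Now assume $\Psi^*\ge-R$. Let $\theta$ be a minimizer and let $\pi\propto PHe^{-\langle\theta,q\rangle}$. Since $\partial_i\Psi=-\mathbf E_\pi q_i$, optimality gives $\theta_i\mathbf E_\pi q_i=R\max(0,\mathbf E_\pi q_i)$. Therefore
$$-\Psi^*=\mathrm{KL}(\pi\|P)-\mathbf E_\pi\log H+R\sum_i\max(0,\mathbf E_\pi q_i).$$
All three terms are nonnegative. Hence $\mathrm{KL}(\pi\|P)\le-\Psi^*$, and $\mathbf E_\pi q_i\le1\le\kappa$ for every $i$.

We next bound the upper tail of $q_i$. Draw $x$ from the determinantal distribution proportional to $Pe^{-\langle\theta,q\rangle}$, draw $G$, and condition on $q_l+G_l\le\kappa$ for all $l\ne i$. Under this law put $\xi:=q_i-\kappa$ and
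$$\Gamma(r):=\Pr[\xi+G_i\le r]=\mathbf E\,\Phi(r-\xi).$$
Conditioning further on $\xi+G_i\le0$ gives $x$ the law $\pi$.

The map $q$ is affine, with columns of norm at most $B$. So $\Gamma$ is log-concave, by Proposition 3(a) and Prékopa's theorem. Thus $\Gamma(r)\le\Gamma(0)e^{hr}$ for all $r$, where $h:=\Gamma'(0)/\Gamma(0)>0$. We have
$$\mathbf E[G_i\mid\xi+G_i\le0]=-h,\qquad \mathbf E[\xi+G_i\mid\xi+G_i\le0]=-\int_{-\infty}^0\frac{\Gamma(r)}{\Gamma(0)}\,dr\ge-\frac1h .$$
It follows that $0\ge\mathbf E_\pi\xi\ge h-1/h$, so $h\le1$.

For $\xi\ge r\ge0$ we have $\Phi(-\xi)\le e^{-r^2/2}\Phi(r-\xi)$. Consequently
$$\pi(\xi\ge r)\le e^{-r^2/2}\,\Gamma(r)/\Gamma(0)\le e^{r-r^2/2}.$$
At $r=\kappa+2$ this is at most $\delta/m$. By a union bound, $\pi(q\le(2\kappa+2)\mathbf 1)\ge1-\delta$.

Apply data processing to this event, and bound the binary entropy of $\delta$ by $2\sqrt\delta$. This gives
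$$-\Psi^*\ge\mathrm{KL}(\pi\|P)\ge(1-\delta)\log\frac1{Z(2\kappa+2)}-2\sqrt\delta .$$
The claim follows from $(1-\delta)^{-1}\le1+2\delta$ and $0\le-\Psi^*\le R$. ∎

## 4 Reduction from Rapid Mixing to the Variance Inequality

We prove Proposition 3, using Theorem 4.

*Proof of Proposition 3.* Let $e^{-\Theta}$ be the density of $Y+G$. Given $Y+G=y$, the law of $x$ is
$$\mu_y(x)\propto P(x)e^{\langle y,Y\rangle-|Y|^2/2}.$$
Theorem 4 applies to $\mu_y$, because tilts of $P$ are determinantal. Hence
$$\nabla^2\Theta(y)=I-\operatorname{Cov}_{\mu_y}(Y)\succeq I/(4n),$$
which proves (a).

For (b), note that $\pi$ is the mixture of the $\mu_y$ in which $y$ has density proportional to $e^{-\Theta}\omega$. Fix $w$ and put $\varphi(y):=\mathbf E_{\mu_y}\langle w,x\rangle$, so that $\nabla\varphi=\operatorname{Cov}_{\mu_y}(Y,\langle w,x\rangle)$. Expanding (1) at $z=(\nabla^2\Theta)^{-1}\nabla\varphi$ gives
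$$\operatorname{Var}_{\mu_y}\langle w,x\rangle+\langle\nabla\varphi,(\nabla^2\Theta)^{-1}\nabla\varphi\rangle\le\tfrac32\sum_j\mu_y(x_j=1)\,w_j^2 .$$
Average over $y$ and apply the Brascamp–Lieb inequality and the law of total variance. We obtain
$$\operatorname{Var}_\pi\langle w,x\rangle\le\tfrac32\sum_j\pi(x_j=1)\,w_j^2 .$$

By duality, $\mathcal E(f)\le\frac32\operatorname{Var}_\pi f$ for every real function $f$. The same holds after any elements have been revealed, since conditioning keeps $P$ determinantal. By Section 2.3, the expected conditional variance of $f$ after $d-1$ revelations is at least
$$\prod_{k=2}^d\Big(1-\frac3{2k}\Big)\operatorname{Var}_\pi f\ge\frac{\operatorname{Var}_\pi f}{2d^2}.$$
This expected conditional variance is the Dirichlet form of the exchange walk. ∎

## 5 The Variance Inequality

We study expectations under $\mu$ as functions of a tilt $y\in\mathbb R^m$. Determinantal weights yield exact linear equations for these functions, involving the shifts $y\mapsto y+v_j$. In a Hilbert norm on the first $O(\log n)$ Taylor coefficients, every shift is close to the identity. This gives an energy estimate. The estimate in turn controls the neglected coefficients, and a continuity argument closes the loop.

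### 5.1 Taylor Norms

Fix $n$ and $m$. Let $\tau$ be a small absolute constant, and put
$$D:=\lceil C_0\log n\rceil,\qquad t_0:=\tau/D,\qquad\eta:=1/(8n^2).$$
Constants in $O(\cdot)$ are absolute and do not depend on $\tau$ or $C_0$. We write $\zeta$ for any quantity bounded by $n^{O(1)}2^{-D}$. We choose $\tau$ first. We then choose $C_0$ so large that each of the finitely many $\zeta$'s below is at most $\min(\tau,\eta)$. It suffices to prove (1) when all $|v_j|\le t_0$.

For a real-analytic function $\varphi$ on $\mathbb R^m$ with values in a Euclidean space, define
$$\|\varphi\|^2:=\sum_{k=0}^D\gamma_k^2\,|\nabla^k\varphi(0)|^2,\qquad\gamma_k:=\frac{k+1}{10^k\,k!}.$$
We write $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ for the corresponding inner product. For $k<D$ we have $1/(10D)\le\gamma_{k+1}/\gamma_k\le1$.

**Lemma 5.**

*(a) $\|\varphi\|^2\le|\varphi(0)|^2+\|\nabla\varphi\|^2$.*

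*(b) For matrix-valued $\varphi$ and $M$, we have $\|\varphi M\|\le3\|\varphi\|\max_{|a|=1}\|a^\top M\|$, the maximum being over constant vectors $a$.*

*(c) Suppose $|\nabla^k\varphi(0)|\le Q\,2^kk!$ for all $k>D$, and $|v|\le2t_0$. Then $\|\varphi(\cdot+v)-\varphi\|\le O(\tau)\|\varphi\|+2^{-D}Q$.*

*Proof.* Part (a) follows from $\gamma_{k+1}\le\gamma_k$.

For (b), if $i+l=k$ then $\gamma_k\binom ki\le\gamma_i\gamma_l\big(\frac1{i+1}+\frac1{l+1}\big)$. The squares of the last factor sum over $i$ to less than $9$. By the Leibniz rule and Cauchy–Schwarz,
$$\|\varphi M\|^2\le9\sum_{i,l\le D}\gamma_i^2\gamma_l^2\,|\nabla^i\varphi(0)\nabla^lM(0)|^2=9\sum_{i\le D}\gamma_i^2\,\|\nabla^i\varphi(0)\,M\|^2 .$$
Now treat each row of the constant tensor $\nabla^i\varphi(0)$ separately.

For (c), expand $\nabla^k\varphi(v)-\nabla^k\varphi(0)=\sum_{i\ge1}\partial_v^i\nabla^k\varphi(0)/i!$. The terms with $k+i\le D$ contribute at most $(e^{10D|v|}-1)\|\varphi\|$. For each $l>D$, the terms with $k+i=l$ contribute at most
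$$Q(l+1)2^l(1/10+|v|)^l\le Q2^{-l}. \qquad ∎$$

### 5.2 The Bootstrap Hypothesis

A *system of radius $t$* is a distribution $\mu\propto Pe^{-|Y|^2/2}$, together with its vectors, where $P$ is determinantal and all $|v_j|\le t$. This class is closed under tilting and under revealing elements. Write $\mathbf E_y$ and $\operatorname{Cov}_y$ for expectation and covariance under $\mu_y\propto\mu e^{\langle y,Y\rangle}$. Put $\mathbf E=\mathbf E_0$ and $\|S\|_2^2=\mathbf E|S|^2$.

Give the real polynomials on $\mathbb R^m$ the norm $|f|^2:=\sum_l|\nabla^lf(0)|^2$. Their gradient operator $\mathcal D$ has norm at most $1$. Hence translation by $v$, which is $e^{\langle v,\mathcal D\rangle}$, has norm at most $e^{|v|}$.

For a polynomial $f$, let $S_f(x):=f(Y(x)+\cdot)$. This is a polynomial-valued function of $x$. Define
$$A(\mu):=\max_{|z|=1}\big\|\nabla_y\mathbf E_y\langle z,Y\rangle\big\|^2,\qquad K(\mu):=\sup_{f\ne0}\frac{\mathbf E|S_f|^2}{|\mathbf ES_f|^2}.$$
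Until the last step of Section 5.5, we fix $t\le t_0$ and assume:

> **(H)** Every system of radius $t$ satisfies $A\le4$ and $K\le8n$.

Fix a system $\mu$ of radius $t$. Put $\widehat Y:=Y-\mathbf EY$ and $F(y):=\log\mathbf Ee^{\langle y,\widehat Y\rangle}$. By (H) for all tilts, $\nabla^2F\preceq2I$ everywhere. Thus $0\le F(y)\le|y|^2$.

### 5.3 The Exchange Identity

Absorbing a tilt into $P$, write
$$\mu(x)\propto\nu(x)e^{-|\widehat Y|^2/2},\qquad\nu(x)=\det(U_x)^2,\qquad U^\top U=I .$$
Complete $U$ to an orthogonal matrix $(U\ W)$ and put $\Pi:=UU^\top$. A subscript $j$ on a matrix denotes its $j$th row. Define $Lw:=W^\top\operatorname{diag}(w)U$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$,
$$|Lw|^2=\frac12\sum_{i,j}\Pi_{ij}^2\,|w_i-w_j|^2,\qquad|Lw|^2\le|\operatorname{diag}(w)U|^2=\sum_j\Pi_{jj}|w_j|^2. \tag{3}$$
These formulas also hold for vector-valued $w_j$.

For $x$ in the support of $\nu$, let $V_x$ be the unique $n\times d$ matrix that vanishes outside the rows in $x$ and satisfies $U^\top V_x=I$. Then $V_x=U+WX_x$, where $X_x:=W^\top V_x$. Since $(V_xU^\top)_{jj}=x_j$,
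$$x_j=\Pi_{jj}+(L^*X_x)_j. \tag{4}$$

For a $(d-1)$-set $I$, let $n_I$ be the row vector such that $\langle r,n_I\rangle$ is the determinant with rows $(U_i)_{i\in I}$ followed by $r$. If $x=I+j$ is in the support, then
$$\nu(x)=\langle U_j,n_I\rangle^2,\qquad(V_x)_j=n_I/\langle U_j,n_I\rangle .$$
For all other pairs $(I,j)$ we have $\langle U_j,n_I\rangle=0$. So every function $h$ on $(d-1)$-sets satisfies
$$\sum_{x\ni j}\nu(x)\,(V_x)_j\,h(x-j)=U_j\sum_Ih(I)\,n_I^\top n_I. \tag{5}$$
The matrix multiplying $U_j$ is symmetric and does not depend on $j$.

Before using (5), we bound the high derivatives of tilted expectations.

**Lemma 6.** *For every vector-valued function $S$ and every $k\ge0$, the $k$th derivatives at $0$ of $\mathbf E_yS$ and of $\mathbf E_y[V_x\otimes S]$ have norm at most $n^{O(1)}k!\,\|S\|_2$.*

*Proof.* By summing over coordinates, we may take $S$ scalar. For a symmetric $k$-tensor $\mathsf T$ of norm $1$, consider the Appell polynomial
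$$f(r):=\big\langle\mathsf T,\nabla_y^k\,e^{\langle y,r-\mathbf EY\rangle-F(y)}\big|_{y=0}\big\rangle .$$
It satisfies $\langle\mathsf T,\nabla^k\mathbf E_yS|_{y=0}\rangle=\mathbf E[Sf(Y)]$. Also $\mathbf Ef(Y+r)=\langle\mathsf T,r^{\otimes k}\rangle$, so $|\mathbf ES_f|=k!$. By (H),
$$\mathbf Ef(Y)^2\le\mathbf E|S_f|^2\le8n\,k!^2 .$$
Cauchy–Schwarz gives the first bound.

Since $V_x$ has at most $n^2$ entries, the second bound follows in the same way once we show $\mathbf E[|V_x|^2f(Y)^2]\le n^{O(1)}k!^2$. We have
$$|V_x|^2=|V_xU^\top|^2=\sum_{j\in x}\ \sum_{i\notin x-j}\frac{\nu(x-j+i)}{\nu(x)} .$$
Fix $i,j$, put $v:=v_i-v_j$, and change variables to $x-j+i$. The contribution of this pair is at most
$$\mathbf E\big[e^{\langle v,\widehat Y\rangle}f(Y-v)^2\big]\le O(1)\,\mathbf E_v|S_f|^2\le O(n)\,|\mathbf E_vS_f|^2\le O(n)\,\mathbf E|S_f|^2 .$$
The second inequality is (H) for $\mu_v$. The third is Cauchy–Schwarz, with $\mathbf E(\mu_v/\mu)^2\le e^{F(2v)}=O(1)$. Summing over $i,j$ completes the proof. ∎

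### 5.4 The Energy Estimate

We consider two kinds of *observables* $S$, each defined on all of $\{0,1\}^n$.

- *Affine:* $S=\langle\bar w,x\rangle+\text{const}$. Here we put $T_j:=0$.
- *Polynomial:* $S=S_f$. Here we put $\bar w:=0$ and $T_j:=\langle v_j,\mathcal D\rangle$.

In both cases $S(x-j)=e^{-T_j}S(x)-\bar w_j$ for $j\in x$, and $T_j$ has norm at most $t$. Define
$$\varphi(y):=\mathbf E_yS,\qquad c_j(y):=\operatorname{Cov}_y(x_j,S),\qquad g_j:=\bar w_j+T_j\varphi-\partial_{v_j}\varphi .$$
Note that $\nabla\varphi=\sum_jv_j\otimes c_j$.

**Lemma 7.** *Every observable satisfies*
$$0.9\,\mathcal E(S)\le\sum_j\langle\!\langle c_j,g_j\rangle\!\rangle+\eta\|S\|_2^2 .$$

*Proof.* Put $V(y):=\mathbf E_yV_x=U+WX(y)$ and $\Xi(y):=\operatorname{Cov}_y(X_x,S)$. By (4), $(c_j)_j=L^*\Xi$. Hence
$$\sum_j\langle\!\langle c_j,g_j\rangle\!\rangle=\langle\!\langle\Xi,Lg\rangle\!\rangle .$$
We will show that $Lg$ is close to $\Xi$.

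By Lemma 6 and the Leibniz rule, Lemma 5(c) applies to $V$ with $Q=n^{O(1)}$. It applies to $\Xi$ and to each $g_j$ with $Q=n^{O(1)}\|S\|_2$.

*Step 1: two exact equations.* Put
$$\alpha_j(y):=F(y+v_j)-F(y)-\langle y,v_j\rangle-|v_j|^2/2 .$$
For a function $\psi$ with $n$ rows, define
$$(\Lambda\psi)_j(y):=e^{\alpha_j(y)}\psi_j(y+v_j),\qquad(\Lambda'\psi)_j:=e^{-T_j}(\Lambda\psi)_j .$$
Apply (5) with $h(I)=\exp\big(-|\widehat Y(I)|^2/2+\langle y,\widehat Y(I)\rangle\big)$, where $\widehat Y(x-j)=\widehat Y(x)-v_j$. Divide by $e^{F(y)}\mathbf E_\nu e^{-|\widehat Y|^2/2}$. This gives
$$\Lambda V=UM,\qquad\text{with }M(y)\text{ symmetric}. \tag{6}$$

Next apply (5) with $h(I)S(I)$ in place of $h(I)$. Put $\beta_j(y):=\bar w_j-e^{-T_j}\varphi(y+v_j)$. Since $\mathbf E_y[V_x\otimes S]=W\Xi+V\otimes\varphi$, the normalized left side is row $j$ of $\Lambda'(W\Xi)-\operatorname{diag}(\beta)\Lambda V$. The matrix on the right side is annihilated by $W^\top$. Using (6), we get
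$$W^\top\Lambda'(W\Xi)=(L\beta)M. \tag{7}$$

*Step 2: $\Lambda$, $\Lambda'$ and $M$ are close to the identity.* We have $\alpha_j(0)=O(t^2)$ and
$$\nabla\alpha_j(y)=\int_0^1\nabla^2F(y+rv_j)\,v_j\,dr-v_j .$$
So (H) for the tilts $\mu_{rv_j}$ gives $\|\nabla\alpha_j\|\le3t$. By Lemma 5(a,b), $\|e^{\alpha_j}-1\|=O(t)$.

Now apply Lemma 5(b,c) row by row. For every unit vector $a\in\mathbb R^d$,
$$\|(\Lambda-I)Va\|\le O(\tau)\|Va\|+\zeta,\qquad\|(\Lambda'-I)W\Xi\|\le O(\tau)\|\Xi\|+\zeta\|S\|_2. \tag{8}$$
By (6), $Xa=-W^\top(\Lambda-I)Va$. Since $\|Va\|\le1+\|Xa\|$, we get $\|Xa\|=O(\tau)$ and $\|Va\|=O(1)$. Also $(M-I)a=U^\top(\Lambda-I)Va$, so by the symmetry of $M$,
$$\|a^\top(M-I)\|=O(\tau).$$
Combining this with (7), (8) and Lemma 5(b) yields
$$\|\Xi-L\beta\|\le O(\tau)\big(\|\Xi\|+\|L\beta\|\big)+\zeta\|S\|_2. \tag{9}$$

*Step 3: $L\beta$ is close to $Lg$.* The vector $Lg$ may be much smaller than $g$, so we compare differences of coordinates. Fix $i,j$, and put $v(r):=(1-r)v_j+rv_i$ and $T(r):=(1-r)T_j+rT_i$. Differentiating $e^{-T(r)}\varphi(y+v(r))$ in $r$ gives, for both kinds of observable,
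$$(\beta_i-\beta_j)(y)=\int_0^1e^{-T(r)}(g_i-g_j)\big(y+v(r)\big)\,dr .$$
By Lemma 5(c),
$$\|(\beta_i-\beta_j)-(g_i-g_j)\|\le O(\tau)\|g_i-g_j\|+\zeta\|S\|_2 .$$
The first formula in (3), with $\sum_{i,j}\Pi_{ij}^2\le n$, now gives $\|L\beta-Lg\|\le O(\tau)\|Lg\|+\zeta\|S\|_2$. Together with (9), this yields $\|\Xi-Lg\|\le O(\tau)\|\Xi\|+\zeta\|S\|_2$. Therefore
$$\langle\!\langle\Xi,Lg\rangle\!\rangle\ge(1-O(\tau))\|\Xi\|^2-\zeta\|S\|_2^2. \tag{10}$$

*Step 4: the marginals.* By (6), for a unit vector $a$,
$$M(-v_i)a=U^\top\big(e^{\alpha_j(-v_i)}V_j(v_j-v_i)a\big)_{j\in[n]} .$$
Here $\alpha_j(-v_i)=O(t^2)$. Apply Lemma 5(c) to each row, and use $\|Va\|=O(1)$ and $U^\top V(0)=I$. This gives $|M(-v_i)a-a|=O(\tau)$.

Row $j$ of (6) at $y=-v_j$ then shows that
$$p_j=\langle V_j(0),U_j\rangle=e^{-\alpha_j(-v_j)}\,U_jM(-v_j)U_j^\top=(1+O(\tau))\Pi_{jj}.$$
The dual of the second formula in (3) is $\sum_{j:\Pi_{jj}>0}|c_j(0)|^2/\Pi_{jj}\le|\Xi(0)|^2$. Hence $\mathcal E(S)\le(1+O(\tau))\|\Xi\|^2$, and (10) completes the proof. ∎

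### 5.5 Proof of Theorem 4

We show that (H) implies (1), together with the stronger bounds $A\le2$ and $K\le4n$. We then remove (H).

*Affine observables.* Let $S$ be $\langle w,x\rangle+\langle z,Y\rangle$ minus its mean. Then
$$\sum_j\langle\!\langle c_j,g_j\rangle\!\rangle=\sum_jc_j(0)\bar w_j-\|\nabla\varphi\|^2=\operatorname{Var}S-\|\nabla\varphi\|^2 .$$
So Lemma 7 gives
$$0.9\,\mathcal E(S)+\|\nabla\varphi\|^2\le(1+\eta)\operatorname{Var}S. \tag{11}$$
On the other hand, $\operatorname{Var}S=\sum_jc_j(0)w_j+\langle\nabla\varphi(0),z\rangle$. By Cauchy–Schwarz and (11),
$$\operatorname{Var}S\le(1+\eta)\Big(\frac{10}9\sum_jp_jw_j^2+|z|^2\Big).$$

The observable is unchanged if we replace $z$ by $(1-1/n)z$ and $w_j$ by $w_j+\langle z,v_j\rangle/n$. Using $(a+b)^2\le1.2a^2+6b^2$, we obtain
$$\operatorname{Var}S\le(1+\eta)\Big(\frac43\sum_jp_jw_j^2+\Big(1-\frac{1-7t^2}n\Big)|z|^2\Big).$$
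This implies (1). Taking $w=0$ in (1) and (11) gives $A(\mu)\le2$.

*Polynomial observables.* For $S=S_f$, the bound on $\mathcal D$ and Lemma 5(a) give
$$\sum_j\langle\!\langle c_j,g_j\rangle\!\rangle=\langle\!\langle\nabla\varphi,\mathcal D\varphi-\nabla\varphi\rangle\!\rangle\le\tfrac12\|\varphi\|^2-\tfrac12\|\nabla\varphi\|^2\le\tfrac12|\mathbf ES|^2 .$$
By Lemma 7, $\mathcal E(S)\le|\mathbf ES|^2+2\eta\,\mathbf E|S|^2$. This holds in every system of radius $t$, and so it holds after any revelations.

Let $e_k$ be the expected squared norm of the conditional mean of $S$ when $k$ elements remain hidden. By Section 2.3,
$$e_{k-1}\le(1+1/k)\,e_k+2\eta\,\mathbf E|S|^2 .$$
Since $e_d=|\mathbf ES|^2$ and $e_0=\mathbf E|S|^2$,
$$\mathbf E|S|^2\le(d+1)\big(|\mathbf ES|^2+2d\eta\,\mathbf E|S|^2\big).$$
As $2d(d+1)\eta\le1/2$, we conclude that $K(\mu)\le2(d+1)\le4n$.

*Removing (H).* Systems of radius $t$ are parametrized by an orthonormal $U$ and vectors $v_j=t\hat v_j$ with $|\hat v_j|\le1$. The pairs $(U,\hat v)$ form a compact set, and $A$ is continuous in $(U,\hat v,t)$.

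The function $1/K$ is also continuous. Indeed, translation of polynomials by $Y(x)$ is continuous in operator norm and has a bounded inverse. So the ratios $|\mathbf ES_f|^2/\mathbf E|S_f|^2$ form an equicontinuous family.

Consequently $\max A$ and $\min1/K$, taken over systems of radius $t$, are continuous in $t$. At $t=0$ they equal $0$ and $1$. The set of $t\in[0,t_0]$ satisfying (H) is therefore nonempty and closed. It is also open, because (H) implies the strictly stronger bounds just proved. Thus (H), and with it (1), holds at $t_0$. ∎

## 6 Estimating the Probability of Feasibility

We now combine the preceding results.

*Proof of Theorem 1.* Suppose first that $B\le c/\log n$. Then $q_i\le n$ for all $i$. Consider a distribution
$$\pi(x)\propto P'(x)\prod_i\Phi(\kappa-q_i(x)),$$
where $\kappa\ge0$ and $P'$ is determinantal, with nonzero probabilities at least $e^{-\mathrm{poly}(N)}$. The nonzero probabilities of $\pi$ are then also at least $e^{-\mathrm{poly}(N)}$.

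Proposition 3(b) applies, with $\omega$ the indicator of a translated orthant. The exchange walk is reversible and positive semidefinite. So from any starting basis it comes within total variation distance $\xi$ of $\pi$ in $\mathrm{poly}(N,\log(1/\xi))$ steps. Computing its transition probabilities to polynomially many bits suffices. The same statements hold after conditioning on $I\subseteq x$.

We estimate the normalizing constant by self-reduction (Jerrum et al., 1986). Repeatedly find a new element whose conditional marginal is at least $1/(2n)$, estimate that marginal, and condition on the element. After $d$ steps we have a basis $x^*$ and a multiplicative estimate of $\pi(x^*)$. The unnormalized weight of $x^*$ is computable by the Cauchy–Binet formula, and the quotient estimates the normalizing constant.

(a) Divide all weights and capacities by $s$, and take $P'=P$ and $\kappa=0$.

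(b) Divide all weights and capacities by a rational number of order $B\log n/c$, so that $B\le c/\log n$. Discard the constraints with $b_i>n$, which always hold, and output $1$ if none remain. Now $|q_i|\le n$.

Let $p_{\min}$ be the least nonzero value of $P$. Choose $R=\mathrm{poly}(N)$ with $R\ge\log(1/p_{\min})+3$, and apply Proposition 2 with $\delta:=(\varepsilon/(30R))^2$. Then $2\delta R+4\sqrt\delta\le\varepsilon/4$. In the original units, the slack $2\kappa+2$ is at most $\Delta$.

The function $\Psi$ is convex and $n\sqrt m$-Lipschitz on a box of diameter $R\sqrt m$. Its gradient $-\mathbf E_\pi q$ can be estimated to any inverse polynomial accuracy with the sampler above. Projected gradient descent therefore finds, in polynomial time, a point $\theta$ with $\Psi(\theta)\le\Psi^*+\varepsilon/8$. Estimating the normalizing constant there gives $\widehat\Psi$ with $|\widehat\Psi-\Psi^*|\le\varepsilon/4$.

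If $\widehat\Psi<1-R$, then $Z(0)\le2e^{\Psi^*}<p_{\min}$. So $Z(0)=0$, and we output $0$. Otherwise $\Psi^*\ge-R$, and we output $e^{\widehat\Psi}$. By Proposition 2,
$$(1-\delta)e^{-\varepsilon/4}Z(0)\le e^{\widehat\Psi}\le e^{\varepsilon/2}Z(\Delta),$$
which gives the required bounds.

(c) Run the algorithm of (b). If it outputs $0$, or no constraints remain, its answer is exact. Otherwise let $\pi\propto PHe^{-\langle\theta,q\rangle}$ for the computed $\theta$. Then
$$Z(0)=e^{\Psi(\theta)}\,\mathbf E_\pi\big[\mathbf 1\{q\le0\}\,e^{\langle\theta,q\rangle}/H\big].$$
The random variable lies in $[0,2]$. Its mean is $\Omega(1/\rho)$, because $e^{\Psi(\theta)}=O(Z(\Delta))$. So $O(\rho/\varepsilon^2)$ samples suffice. ∎

## 7 Conclusion

Any number of knapsack constraints can be imposed on a determinantal distribution at polynomial cost, once the capacities are relaxed by a polylogarithmic multiple of the largest column norm. The determinantal structure itself is enforced exactly.

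Three questions remain open. The identity (5) is specific to determinants, and we do not know whether Proposition 3 holds for strongly Rayleigh distributions or for the bases of an arbitrary matroid. We have not determined the best power of $\log n$ in Theorem 4. Finally, our algorithms are randomized, and it would be interesting to derandomize them.

## References

V. L. Alev and L. C. Lau. Improved analysis of higher order random walks and applications. *STOC*, 2020.

Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. *STOC*, 2021.

N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II. *STOC*, 2019.

Anonymous. Estimating statistical similarity between product distributions. Manuscript under double-blind review, n.d.

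N. Bansal and V. Nagarajan. Approximation-friendly discrepancy rounding. *IPCO*, 2016.

F. Becca and S. Sorella. *Quantum Monte Carlo Approaches for Correlated Systems*. Cambridge University Press, 2017.

A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. Algorithms and hardness for estimating statistical similarity. arXiv:2502.10527, 2025.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

L. E. Celis, A. Deshpande, T. Kathuria, D. Straszak, and N. K. Vishnoi. On the complexity of constrained determinantal point processes. *APPROX/RANDOM*, 2017.

M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

M. Dyer. Approximate counting by dynamic programming. *STOC*, 2003.

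R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap. *Probab. Theory Related Fields*, 182, 2022.

P. Gopalan, A. Klivans, and R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.

H. Guo, D. A. Spielman, and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.

P. Harsha, A. Klivans, and R. Meka. An invariance principle for polytopes. arXiv:0912.4884, 2009.

B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 74, 1994.

M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43, 1986.

F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907, 2022.

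R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 98, 2003.

S. B. Maurer. Matrix generalizations of some theorems on trees, cycles and cocycles in graphs. *SIAM J. Appl. Math.*, 30, 1976.

B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.*, 34, 2004.

OpenAI. Approximate counting of common bases of two matroids. Preprint, github.com/openai/math, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. *STOC*, 2007.

## A Pseudocode

**Algorithm 1** (Theorem 1(b)).

```
Require: A determinantal distribution P, masked knapsack constraints, accuracy ε.
Ensure:  Z(0)/(1+ε) ≤ v ≤ (1+ε) Z(Δ), with probability at least 3/4.

Rescale the constraints so that B ≤ c / log n.
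Discard the constraints with b_i > n; if none remain, return 1.
Choose R, δ and κ as in Section 6.
Minimize Ψ over [0,R]^m to accuracy ε/8 by projected gradient descent,
    estimating each gradient with the exchange walk; call the result θ.
Estimate Ψ(θ) to additive error ε/8 by self-reduction; call the result ψ.
if ψ < 1 − R then return 0 else return exp(ψ).
```
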